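\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{example}{Example}

\begin{document}
\title{A Short Proof of the Non-Regular CEO Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vempaty and Varshney bounded from above and below the limit $\beta$ of $R^2D(R)$, where $D(R)$ is the least mean squared error in a CEO problem with sum rate $R$ and arbitrarily many agents. They assume a test channel whose output has bounded conditional support, with a midpoint that determines the source in a Lipschitz way and a density that does not vanish at the endpoints. We give a short proof of both bounds under these hypotheses, including the uniform endpoint bound and the finite second moment that the original proof uses. In our scheme an agent stays silent unless its test channel output is close to an end of its range. This gives the stronger conclusion that $\beta=0$ whenever the upper bound is finite, and the only coding theorem it needs is that of Slepian and Wolf. The lower bound holds because its right side is zero. Two examples satisfying the hypotheses show that no more can be asked. In one, the lower bound fails if its minimum over test channels is replaced by any positive number. In the other, $D(R)$ has order $(\log R)^2/R^2$. Thus the two bounds are correct, but the hypotheses do not imply a $1/R^2$ law.
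\end{abstract}

\begin{IEEEkeywords}
multiterminal source coding, CEO problem, censoring, midrange estimator
\end{IEEEkeywords}

\section{Introduction}
Suppose that a chief executive officer (CEO) wants to know the chance that a project will succeed, and can consult as many subordinates as she likes. They cannot talk to one another, and the total length of their reports is limited. Suppose also that each assessment falls in an interval whose ends depend on the true value. Then the highest and lowest assessments already locate that value very well, and nearly all the other reports are wasted. A subordinate who can tell that his assessment is unlikely to be extreme should say nothing. We use this observation to give a short proof of the main theorem of Vempaty and Varshney \cite{VV}.

The CEO problem is due to Berger, Zhang, and Viswanathan \cite{BZV}, who found that for discrete sources the error probability falls exponentially in the sum rate $R$. For a Gaussian source in Gaussian noise, Viswanathan and Berger \cite{VB} showed that the mean squared error has order $1/R$, and Oohama \cite{Oohama} found the sum rate distortion function. Vempaty and Varshney \cite{VV} turned to non-regular models with bounded support, and bounded $\beta=\lim R^2D(R)$ on both sides. Their direct proof quantizes three alphabets, approximates a test channel by a block code, applies Slepian--Wolf coding, and analyzes the midrange through the limit law of extreme order statistics. Their converse combines single-letterization, the Chazan--Zakai--Ziv bound, and an expansion of Chernoff information. Seo and Varshney \cite{SV} treated other distortion measures, again using the midrange and the Chazan--Zakai--Ziv bound. For discrete sources, Seo, Lim, and Kim \cite{SLK} have pointed out that the optimization over test channels needs care when the rate per agent vanishes.

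We work under the hypotheses used in \cite{VV}, collected in Property~\ref{prop} below. We keep from that paper the midrange estimator and Slepian--Wolf coding, and add censoring, an idea from distributed detection \cite{RWB}. When the upper bound is finite, censoring lets $L$ agents reach distortion $O(L^{-2})$ at sum rate $o(L)$. Hence $\beta=0$, and there is no constant to track. This removes the block code, the approximation of mutual informations, and the limit law.

The lower bound needs no estimation theory, because its right side vanishes. It is natural to ask whether a different reading would give a positive bound, as the $1/R^2$ law announced in \cite{VV} requires. We show that under Property~\ref{prop} alone it cannot, and that $\beta$ can also be infinite. So we prove the theorem of \cite{VV} and refute the interpretation that $\beta$ is always a positive finite constant.

Sec.~\ref{sec:prob} states the problem, the theorem, and the examples. The direct part is proved in Sec.~\ref{sec:direct} and the converse in Sec.~\ref{sec:converse}. Sec.~\ref{sec:disc} has closing remarks. The Appendix treats the two counterexamples and is not needed for the theorem.

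\section{Problem Description and Main Result}
\label{sec:prob}
The source letters $X(1),X(2),\ldots$ are i.i.d.\ with density $f_X$ on $[0,1]$. Agent $i\in\{1,\ldots,L\}$ sees $Y_i(t)$, which is drawn from the density $W(\cdot|X(t))$, independently over $i$ and $t$ given the source. Each agent maps a block of $n$ observations to a message $C_i$ in a finite set $\mathcal{C}_i$. The sum rate is $n^{-1}\sum_i\log|\mathcal{C}_i|$, with natural logarithms throughout. From the messages the CEO forms estimates $\hat X(t)$, with distortion $n^{-1}\sum_tE(\hat X(t)-X(t))^2$.

Let $D(L,R)$ be the limit as $n\to\infty$ of the least distortion at sum rate at most $R$. Agents may be ignored, so $D(L,R)$ is nonincreasing in $L$. Put
\[
D(R)=\lim_{L\to\infty}D(L,R),\qquad \beta=\lim_{R\to\infty}R^2D(R).
\]
We do not assume that the last limit exists. Upper bounds on $\beta$ refer to the limit superior, and lower bounds to the limit inferior.

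\begin{property}
\label{prop}
There are a real random variable $U$ with $X\to Y\to U$ and $EU^2<\infty$, and constants $K,\delta,\epsilon>0$, such that:
\begin{enumerate}
\item given $X=x$, the variable $U$ has a density $f(u|x)$ supported on a bounded interval $[a(x),b(x)]$;
\item the function $a+b$ has an inverse $l$ that is $K$-Lipschitz;
\item for all $x$ and all $0\le s\le\epsilon$,
\begin{equation}
\label{eq:edge}
\Pr\{U\le a(x)+s\mid X=x\}\ge\delta s,\qquad
\Pr\{U\ge b(x)-s\mid X=x\}\ge\delta s .
\end{equation}
\end{enumerate}
\end{property}

Write $\cS(W)$ for the set of such $U$. This is Property~1 of \cite{VV}, together with two conventions that appear there in the proof rather than in the statement. The condition $EU^2<\infty$ is used in \cite[Sec.~III-A]{VV}. The constant $\delta$ of the theorem is defined in \cite[Sec.~III-E]{VV} by requiring $f(u|x)\ge\delta$ within $\epsilon$ of each endpoint, with $\delta$ and $\epsilon$ treated as independent of $x$. That requirement implies \eqref{eq:edge}.

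Define the Chernoff information and its slope by
\[
\mathtt{C}(x,x')=-\inf_{0<s<1}\log\int W^s(y|x)W^{1-s}(y|x')\,dy,\qquad
g(\theta)=\liminf_{\Delta\downarrow0}\frac{\mathtt{C}(\theta,\theta+\Delta)}{\Delta}.
\]
Thus $g$ is the derivative used in \cite{VV} whenever that derivative exists.

\begin{theorem}
\label{thm}
If $W$ satisfies Property~\ref{prop}, then
\begin{align}
\beta&\le\frac{2K^2}{\delta^2}\Big(\inf_{U\in\cS(W)}I(Y;U|X)\Big)^2,\label{eq:upper}\\
\beta&\ge\Big(\inf_{\substack{U:\,X\to Y\to U\\ I(Y;U|X)>0}}I(Y;U|X)\Big)^2
\int_0^\infty h\int_0^1f_X(\theta)e^{-hg(\theta)}\,d\theta\,dh.\label{eq:lower}
\end{align}
More precisely:
\begin{enumerate}
\item[(i)] if some $U\in\cS(W)$ has $I(Y;U|X)<\infty$, then $R^2D(R)\to0$;
\item[(ii)] in \eqref{eq:lower}, the infimum is zero and the integral is at most $4K^2/\delta^2$.
\end{enumerate}
\end{theorem}

Inequalities \eqref{eq:upper} and \eqref{eq:lower} are Theorem~1 of \cite{VV}. We write infima for its minima, which need not be attained. The condition $I(Y;U|X)>0$ is the non-triviality condition imposed there.

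Statement (i) implies \eqref{eq:upper}, whichever member of $\cS(W)$ supplies $K$ and $\delta$: either the right side is infinite or the left side is zero. Statement (ii) implies \eqref{eq:lower}. It therefore suffices to prove (i) and (ii).

\subsection{Examples of observation channels}
The hypothesis of (i) can be met.

\begin{example}
Let $Y=X+N$ and $U=Y+N'$, where $N$ and $N'$ are independent of each other and of $X$, each with the arcsine density $1/(\pi\sqrt{t(1-t)})$ on $(0,1)$. At $t\in(0,1)$, the density of $N+N'$ is at least $\pi^{-2}\int_0^t(v(t-v))^{-1/2}dv=1/\pi$, and it is symmetric about $1$. So Property~\ref{prop} holds with $a(x)=x$ and $b(x)=x+2$. The arcsine law has differential entropy $\log(\pi/4)$, so $I(Y;U|X)\le\log2-\log(\pi/4)<\infty$.
\end{example}

The next two propositions, proved in the Appendix, mark the limits of the theorem. In both, $X$ is uniform on $[0,1]$.

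\begin{proposition}
\label{prop:zero}
There is a channel satisfying Property~\ref{prop} for which the integral in \eqref{eq:lower} equals $21/4$ and $\beta=0$. Hence \eqref{eq:lower} becomes false in general if the infimum is replaced by any positive number, even one that depends on the channel.
\end{proposition}

\begin{proposition}
\label{prop:infinite}
Let $Y$ be uniform on $[0,1+X]$ given $X$. Then Property~\ref{prop} holds and $D(R)=\Theta\big((\log R)^2/R^2\big)$ as $R\to\infty$. In particular, $\beta=\infty$.
\end{proposition}

\section{Direct Coding Theorem}
\label{sec:direct}
Fix $U\in\cS(W)$ with $I(Y;U|X)<\infty$, and let $Q(\cdot|y)$ be its test channel. Each of $L$ agents will turn a single observation into a discrete symbol $Z_i$. We will find an estimate $\hat X$, depending only on $Z^L=(Z_1,\ldots,Z_L)$, such that
\begin{equation}
\label{eq:goal}
H(Z^L)=o(L),\qquad E(\hat X-X)^2=O(L^{-2}).
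\end{equation}

\subsection{Quantization and censoring}
The quantity $I(Y;U|X)$ is the expected divergence of $Q(\cdot|Y)$ from $f(\cdot|X)$. Since it is finite, $Q(\cdot|Y)$ almost surely has a density $q(\cdot|Y)$, and the logarithm of
\[
\rho=q(U|Y)/f(U|X)
\]
is integrable. Let $A(y)$ and $B(y)$ be the infimum and supremum of the support of $Q(\cdot|y)$. Almost surely,
\begin{equation}
\label{eq:nest}
a(X)\le A(Y)<U<B(Y)\le b(X).
\end{equation}
The outer inequalities hold because $Q(\cdot|Y)$ is the law of $U$ given $(X,Y)$. The inner ones hold because this law has no atoms.

An agent who sees $Y$ draws $U$ from $Q(\cdot|Y)$. He also draws an independent threshold $T\ge1$ with $\Pr\{T\ge s\}=s^{-1/2}$ for $s\ge1$. Note that $E\log T<\infty$. He \emph{reports} on the event
\[
\cE=\big\{\min\big(U-A(Y),\,B(Y)-U\big)\le T/L\big\}.
\]
His symbol $Z$ is $J=\lfloor LU\rfloor$ if he reports, and a blank otherwise. The agents do this independently.

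The law of $(X,Y,U,T)$ does not depend on $L$, and \eqref{eq:nest} shows that $\one_\cE\to0$ almost surely as $L\to\infty$. By dominated convergence,
\begin{equation}
\label{eq:dct}
E[\one_\cE V]\to0\quad\text{for every fixed integrable }V.
\end{equation}
In particular, $p=\Pr(\cE)\to0$.

\subsection{Encoding and decoding}
We use the Slepian--Wolf theorem \cite{SW,Cover} in the following form. For i.i.d.\ copies of a finite-valued vector $Z^L$ and any $R>H(Z^L)$, there are $L$ separate encoders of sum rate at most $R$ from which all the copies can be decoded, with error probability tending to zero with the block length.

It follows that, for any $[0,1]$-valued function $\hat X$ of $Z^L$,
\begin{equation}
\label{eq:sw}
D(R)\le E(\hat X-X)^2\quad\text{whenever }R>H(Z^L).
\end{equation}
Indeed, first replace by blanks the symbols outside a large finite set. This does not increase the entropy, and it changes $Z^L$ with arbitrarily small probability. The CEO then decodes the symbols and applies $\hat X$ at each time. The squared error is at most $1$, so both kinds of error add arbitrarily little distortion. Finally, the agents' private randomness can be fixed at a value for which the distortion is at most its average.

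\subsection{Analysis of code rate}
\begin{lemma}
\label{lem:rate}
As $L\to\infty$, we have $H(Z|X)\to0$ and $H(Z^L)=o(L)$.
\end{lemma}

\begin{proof}
Let $\pi_j(x)=\Pr\{J=j\mid X=x\}$, and let $h_2$ be the binary entropy function. Describe $Z$ by first saying whether $\cE$ occurs and then, if it does, giving $J$. Gibbs' inequality yields
\begin{equation}
\label{eq:gibbs}
H(Z|X)\le h_2(p)+E\Big[\one_\cE\log\frac1{\pi_J(X)}\Big]
=h_2(p)+E[\one_\cE\log(\rho T)]+E\Big[\one_\cE\log\frac1{\rho T\pi_J(X)}\Big].
\end{equation}
The first two terms on the right tend to zero by \eqref{eq:dct}.

For the third, fix $(X,Y,T)$. The reported values of $U$ lie in two intervals of length $T/L$, which meet at most $2(T+2)\le6T$ of the cells $[j/L,(j+1)/L)$. Each cell contributes at most $1$ to the integral in
\[
E\Big[\frac{\one_\cE}{\rho T\pi_J(X)}\,\Big|\,X,Y,T\Big]
=\frac1T\int_{\{u\text{ reported},\ q(u|Y)>0\}}\frac{f(u|X)}{\pi_{\lfloor Lu\rfloor}(X)}\,du\le6 .
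\]
By Jensen's inequality on $\cE$, the third term in \eqref{eq:gibbs} is at most $p\log(6/p)$, which tends to zero. Thus $H(Z|X)\to0$.

Next, let $N_j$ be the number of agents who report $j$, and let $\mathbf N=(N_j)_{j\in\mathbb Z}$. Given $\mathbf N$, all arrangements of the symbols are equally likely, whatever the value of $X$. Therefore
\[
H(Z^L)=H(\mathbf N)+H(Z^L|\mathbf N,X)\le\sum_jH(N_j)+LH(Z|X).
\]
Among laws on $\{0,1,\ldots\}$ with mean $\mu$, the geometric law has the largest entropy. That entropy is $\log(1+\mu)+\mu\log(1+1/\mu)\le2\sqrt\mu$, since $\log(1+s)\le\sqrt s$. Now use the Cauchy--Schwarz inequality with weights $1+j^2/L^2$, and the bound $|J|/L\le|U|+1$:
\[
\sum_jH(N_j)\le2\sum_j\sqrt{L\Pr\{Z=j\}}
\le2\bigg(L\sum_j\frac1{1+j^2/L^2}\bigg)^{1/2}
\Big(E\big[\one_\cE\big(1+(|U|+1)^2\big)\big]\Big)^{1/2}.
\]
The sum in the first factor is $O(L)$, and the last factor tends to zero by \eqref{eq:dct}. So the right side is $o(L)$.
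\end{proof}

\subsection{Estimation scheme}
Extend $l$ to a $K$-Lipschitz function from $\mathbb R$ to $[0,1]$. With $Z_{\min}$ and $Z_{\max}$ the smallest and largest reports, set
\[
\hat X=l\big((Z_{\min}+Z_{\max})/L\big),
\]
and set $\hat X=0$ if nobody reports.

\begin{lemma}
\label{lem:dist}
There is a constant $c_0$ such that $E(\hat X-X)^2\le c_0/L^2$ for all large $L$.
\end{lemma}

\begin{proof}
Condition on $X$, and let $1\le s\le\epsilon L$. By \eqref{eq:nest}, an agent with $U\le a(X)+s/L$ and $T\ge s$ reports. By \eqref{eq:edge}, each agent meets these two conditions with probability at least $\delta\sqrt s/L$. The probability that no agent meets them is thus at most $e^{-\delta\sqrt s}$. The same holds at the upper endpoint.

If there is such an agent at each endpoint, then $Z_{\min}/L$ and $Z_{\max}/L$ are within $(s+1)/L\le2s/L$ of $a(X)$ and $b(X)$, respectively. Since $X=l(a(X)+b(X))$, the variable $S=L|\hat X-X|/(4K)$ satisfies
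\[
\Pr\{S>s\}\le2e^{-\delta\sqrt s},\qquad1\le s\le\epsilon L.
\]
Also $S\le L/(4K)$ always. Integrating the tail gives
\[
ES^2\le1+\int_1^\infty4se^{-\delta\sqrt s}\,ds+2\Big(\frac L{4K}\Big)^2e^{-\delta\sqrt{\epsilon L}},
\]
which is bounded in $L$.
\end{proof}

The two lemmas establish \eqref{eq:goal}. Given $\eta>0$, take $L=\lceil R/\eta\rceil$. For large $R$ we have $H(Z^L)<R$, so \eqref{eq:sw} gives $R^2D(R)\le c_0\eta^2$. As $\eta$ is arbitrary, this proves (i), and with it \eqref{eq:upper}.

\section{Converse Coding Theorem}
\label{sec:converse}
Because $Y$ has a density given $X$, there is a threshold $y_0$ such that the bit $V=\one\{Y\le y_0\}$ has $H(V|X)>0$. Let $U'$ equal $V$ with probability $\eta$, and an erasure otherwise, independently of $(X,Y)$. Then $X\to Y\to U'$ and
\[
I(Y;U'|X)=\eta H(V|X)\in(0,\eta].
\]
So the infimum in \eqref{eq:lower} is zero.

It remains to bound the integral, so that the product in \eqref{eq:lower} is well defined. Take $U\in\cS(W)$ with test channel $Q$, and let $r=\Delta/(2K)$ with $\Delta>0$ small enough that $r\le\epsilon$. The values of $a+b$ at $\theta$ and $\theta+\Delta$ differ by at least $2r$, so one of $a$ and $b$ changes by at least $r$. By \eqref{eq:edge}, there is a set $F$ of values of $U$ that has probability at least $\delta r$ under one of these two source values, say $x$, and probability zero under the other, $x'$.

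The set $G=\{y:Q(F|y)>0\}$ then has probability at least $\delta r$ under $W(\cdot|x)$ and zero under $W(\cdot|x')$. H\"older's inequality on the complement of $G$ gives
\[
\int W^s(y|x)W^{1-s}(y|x')\,dy\le(1-\delta r)^s .
\]
Letting $s\uparrow1$, and using the symmetry of $\mathtt C$, we get $\mathtt{C}(\theta,\theta+\Delta)\ge\delta r$. Hence $g\ge\delta/(2K)$, and the integral, which equals $E[g(X)^{-2}]$, is at most $4K^2/\delta^2$. This proves (ii), and completes the proof of Theorem~\ref{thm}.

\section{Discussion}
\label{sec:disc}
The direct proof rests on one fact. A test channel with $I(Y;U|X)<\infty$ has no atoms, so its outputs near the ends of its range are rare and cost almost no rate. Yet they include all the outputs near $a(X)$ and $b(X)$, which are the ones the midrange needs.

If also $I(Y;U)<\infty$, as is implicit in the rate calculation of \cite{VV}, even Slepian--Wolf coding can be dropped. Repeating the first half of Lemma~\ref{lem:rate} with the marginal density of $U$ in place of $f(u|X)$ gives $H(Z)\to0$. Each agent can then compress his own symbols, at total rate $o(L)$.

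The upper bound \eqref{eq:upper} is often uninformative. For instance, the test channels in the examples of \cite{VV} add discrete noise to $Y$. They are atomic while $U$ has a density given $X$, so $I(Y;U|X)=\infty$. For the channel of Proposition~\ref{prop:infinite}, statement (i) shows that every member of $\cS(W)$ has infinite conditional information. We have not determined which observation channels, if any, have $D(R)$ of order exactly $1/R^2$, and we have not treated the other distortion measures of \cite{SV}.

\begin{thebibliography}{99}
\bibitem{VV} A.~Vempaty and L.~R. Varshney, ``The non-regular CEO problem,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~5, 2015; arXiv:1408.0573.
\bibitem{BZV} T.~Berger, Z.~Zhang, and H.~Viswanathan, ``The CEO problem,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~3, pp.~887--902, 1996.
\bibitem{VB} H.~Viswanathan and T.~Berger, ``The quadratic Gaussian CEO problem,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~5, pp.~1549--1559, 1997.
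\bibitem{Oohama} Y.~Oohama, ``The rate-distortion function for the quadratic Gaussian CEO problem,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~3, pp.~1057--1070, 1998.
\bibitem{SV} D.~Seo and L.~R. Varshney, ``The CEO problem with $r$th power of difference and logarithmic distortions,'' \emph{IEEE Trans. Inf. Theory}, 2021; arXiv:1812.00903.
\bibitem{SLK} D.~Seo, S.~H. Lim, and Y.~Kim, ``A context-aware CEO problem,'' arXiv:2310.02537, 2023.
\bibitem{RWB} C.~Rago, P.~Willett, and Y.~Bar-Shalom, ``Censoring sensors: A low-communication-rate scheme for distributed detection,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~32, no.~2, pp.~554--568, 1996.
\bibitem{SW} D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~4, pp.~471--480, 1973.
\bibitem{Cover} T.~M. Cover, ``A proof of the data compression theorem of Slepian and Wolf for ergodic sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~2, pp.~226--228, 1975.
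\bibitem{BGMNW} M.~Braverman, A.~Garg, T.~Ma, H.~L. Nguyen, and D.~P. Woodruff, ``Communication lower bounds for statistical estimation problems via a distributed data processing inequality,'' in \emph{Proc. STOC}, 2016; arXiv:1506.07216.
\bibitem{Sason} I.~Sason and S.~Verd\'u, ``$f$-divergence inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~11, 2016.
\bibitem{Tsybakov} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\appendix
\begin{IEEEproof}[Proof of Proposition~\ref{prop:zero}]
Let $I_k(x)$ be the half-open dyadic interval of length $2^{-k}$ that contains $x$. With probability $2/3$, let $Y$ be uniform on $[0,1+X]$. For each $k\ge1$, with probability $4^{-k}$, let $Y$ be uniform on the translate $I_k(X)-k$. Take $U=Y$ when $Y\ge0$, and let $U$ be uniform on $[0,1]$ otherwise. Then $f(u|x)$ is supported on $[0,1+x]$ and is at least $1/3$ there, so Property~\ref{prop} holds.

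Let $m$ be the least $k$ with $I_k(\theta)\ne I_k(\theta+\Delta)$. Then
\[
\int W^s(y|\theta)W^{1-s}(y|\theta+\Delta)\,dy
=\frac23\Big(\frac{1+\theta}{1+\theta+\Delta}\Big)^{1-s}+\frac13-\frac43\,4^{-m}.
\]
By the Borel--Cantelli lemma, almost every $\theta$ is at distance at least $3^{-k}$ from $2^{-k}\mathbb Z$ for all large $k$. For such $\theta$, as $\Delta\downarrow0$ we have $m\to\infty$ and eventually $\Delta\ge3^{-m}$, so $4^{-m}=o(\Delta)$. The infimum over $s$ is approached as $s\downarrow0$. Hence $g(\theta)=2/(3(1+\theta))$ almost everywhere, and $E[g(X)^{-2}]=21/4$.

Now fix $k$ and use $L=2k4^k$ agents. An agent whose observation lies in $[-k,1-k)$ reports $I_k(X)$, and the others are silent. Each symbol has entropy at most $h_2(4^{-k})+4^{-k}k\log2=O(k4^{-k})$, so the joint entropy is $O(k^2)$. The CEO learns $I_k(X)$ except with probability at most $e^{-2k}$, so the distortion is at most $4^{-k}+e^{-2k}$. The argument for \eqref{eq:sw} applies to these symbols too. It gives $D(R)\le e^{-c\sqrt R}$ for some $c>0$ and all large $R$, and so $\beta=0$.
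\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Proposition~\ref{prop:infinite}]
Property~\ref{prop} holds with $U=Y$. For the upper bound, let $L=\lfloor R/\log R\rfloor$ agents each send $\lfloor LY\rfloor$. The sum rate is at most $L\log(2L)\le R$ for large $R$. The largest message, divided by $L$, estimates $1+X$ with mean squared error $O(L^{-2})$.

For the lower bound, we single-letterize as in \cite{VB,VV}. We then bound a testing divergence by conditional information, in the spirit of \cite{BGMNW}.

\emph{Reduction to one letter.} Take any code with sum rate at most $R$ and distortion $d$. Here $d>0$, since the messages take finitely many values. The observations are independent given $X^n$, so
\[
nR\ge\sum_iI(Y_i^n;C_i|X^n)\ge\sum_t\sum_iI(Y_i(t);C_i|X^n).
\]
Average the sum of the information divided by $R$ and the squared error divided by $d$, over $t$ and over the source letters at the other times. The average is at most $2$, so we may fix $t$ and those letters with both ratios at most $2$. The messages are then outputs of independent channels applied to the $Y_i(t)$. Dropping $t$, we have
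\begin{equation}
\label{eq:single}
\int_0^1\sum_iI(Y_i;C_i|X=x)\,dx\le2R,\qquad\int_0^1e(x)\,dx\le2d,
\end{equation}
where $e(x)$ is the mean squared error given $X=x$. Let $\mathbf P_x$ be the law of all the messages given $X=x$, and put
\[
\Phi(x)=(1+x)\sum_iI(Y_i;C_i|X=x).
\]

\emph{Information controls divergence.} Consider one agent. Let $P$ and $P'$ be the laws of his message under $X=x$ and $X=x+h$. Then $P'=(1-\lambda)P+\lambda M$, where $\lambda=h/(1+x+h)\le h$ and $M$ is the law of the message when $Y$ is uniform on $[1+x,1+x+h]$. The chain rule, applied to the indicator of $Y>1+x$, gives
\[
I(Y;C|X=x+h)\ge\lambda\,\KL(M\|P')+(1-\lambda)I(Y;C|X=x).
\]
Multiplying by $1+x+h$ shows that this agent's term in $\Phi$ increases by at least $\lambda\,\KL(M\|P')$. In particular, $\Phi$ is nondecreasing.

We next use a standard comparison of divergences under a bounded likelihood ratio (cf.\ \cite{Sason}). The ratio $M/P'$ is at most $1/\lambda$, and
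\[
\frac{v\log v-v+1}{(v-1)^2}=\int_0^1\frac{1-s}{1+s(v-1)}\,ds
\]
is decreasing in $v$. Evaluating it at $v=1/\lambda$ gives, for $h\le1/4$,
\[
\lambda\,\KL(M\|P')\ge\Big(\log\frac1\lambda-1\Big)\frac{\lambda^2}{(1-\lambda)^2}\chi^2(M\|P')
=\Big(\log\frac1\lambda-1\Big)\chi^2(P\|P')\ge\Big(\log\frac1h-1\Big)\KL(P\|P').
\]
Summing over the agents,
\begin{equation}
\label{eq:incr}
\KL(\mathbf P_x\|\mathbf P_{x+h})\le\frac{\Phi(x+h)-\Phi(x)}{\log(1/h)-1}.
\end{equation}

\emph{Two-point bound.} By monotonicity and \eqref{eq:single}, $\Phi(1/2)\le2\int_{1/2}^1\Phi\le8R$. For $h\le1/4$, the integral of $\Phi(x+h)-\Phi(x)$ over $[0,1/4]$ is therefore at most $8Rh$. Take $h=(\log R)/R$. By \eqref{eq:incr}, the average of $\KL(\mathbf P_x\|\mathbf P_{x+h})$ over $x\in[0,1/4]$ is at most $32Rh/(\log(1/h)-1)$, which is at most $33$ for large $R$.

Every number $z$ satisfies $(z-x)^2+(z-x-h)^2\ge h^2/2$. The Bretagnolle--Huber inequality \cite[Lemma~2.6]{Tsybakov} states that $\sum_c\min(P(c),P'(c))\ge\frac12e^{-\KL(P\|P')}$ for any two laws. Together they give
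\[
e(x)+e(x+h)\ge\frac{h^2}{4}\exp\big(-\KL(\mathbf P_x\|\mathbf P_{x+h})\big).
\]
Integrating over $[0,1/4]$, and using Jensen's inequality and \eqref{eq:single}, we obtain $4d\ge e^{-33}h^2/16$. This holds for every $n$ and $L$, so $D(R)\ge e^{-33}(\log R)^2/(64R^2)$ for all large $R$.
\end{IEEEproof}
\end{document}
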